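\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\K}[1]{\mathsf{K}(#1)}
\newcommand{\sat}[1]{\ensuremath{\K{#1}\text{-}\mathsf{SAT}}}
\newcommand{\CORE}{\ensuremath{\mathrm{coRE}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\hvarphi}{\hat\varphi}
\newcommand{\hpsi}{\hat\psi}
\newcommand{\fmin}{\hat\varphi^{\mathrm{min}}}
\newcommand{\feq}{\hat\varphi^{=}}
\newcommand{\fcub}{\hat\varphi^{\mathrm{cub}}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}

\title{A Minimal Undecidable Universal Frame Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Modal satisfiability can be undecidable over a class of frames defined by a universal first-order sentence. We show that such a class can be minimal: There is a universal sentence for which unimodal satisfiability is \CORE-complete, but falls into \PSPACE\ as soon as we add any universal sentence that is not already implied. The same holds when all sentences are required to be equality-free. We also show that, in the language with equality, some undecidable universal classes contain no minimal one.
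\end{abstract}

\section{Introduction}

Many modal logics are obtained by restricting the frames with a universal first-order sentence. Satisfiability is decidable if this sentence is Horn~\cite{MOK15} or implies transitivity~\cite{MO13}. In general it is not: In their search for a ``simplest'' undecidable modal logic, Hemaspaandra and Schnoor found a universal sentence without equality whose satisfiability problem is \CORE-complete~\cite{HS11}. Kiero\'nski, Michaliszyn, and Otop then reduced the number of variables from nine to three, which is optimal~\cite{KMO11}.

These results measure simplicity by the syntax of the sentence. In this paper we measure it by the frames that the sentence admits. If we can forbid a further finite subframe and still have undecidability, then the class contained something that the undecidability did not need. How long can this go on? Is there an undecidable class in which \emph{every} finite frame is needed?

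We prove that there is. Our sentence has a \CORE-complete satisfiability problem, and each of its proper strengthenings by a universal sentence has a satisfiability problem in \PSPACE. It does not matter how large or unusual the newly forbidden subframe is. We give one such sentence for the language with equality, and one for the equality-free setting of~\cite{HS11}. In this sense, the search for a simpler undecidable class can come to an end.

It does not always do so. We also show that among subcubic triangle-free graphs with an added root, every undecidable universal class has a strictly smaller undecidable one, with a different logic. Accordingly, our minimal class is not built from a grid of bounded degree. It is built from cliques that are joined by matchings.

\section{Preliminaries}

We follow the notation of~\cite{HS11}. Modal formulas are built from variables with $\neg$, $\wedge$, and $\Diamond$, and $\Box$ abbreviates $\neg\Diamond\neg$. They are evaluated as usual in models based on frames $(W,R)$. \emph{Subframes} are induced subgraphs. The \emph{frame language} is the first-order language with $R$ and $=$, and the \emph{basic frame language} omits $=$. Sentences of these languages carry a hat. A \emph{universal sentence} is a single sentence $\forall x_1\dots\forall x_k\,\hpsi_0$ with $\hpsi_0$ quantifier-free, and we usually omit its quantifiers. Universal sentences are preserved in subframes.

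The problem \sat{\hvarphi} asks whether a given modal formula is true at some world of some model whose frame satisfies $\hvarphi$. It is always in \CORE, by the standard translation into first-order logic. We call $\hvarphi$ an \emph{undecidable frame condition} if \sat{\hvarphi} is undecidable. A \emph{strengthening} of $\hvarphi$ is a sentence $\hvarphi\wedge\hpsi$ with $\hpsi$ universal. It is \emph{proper} if $\hvarphi$ does not imply $\hpsi$. An undecidable universal frame condition is \emph{minimal} if all its proper strengthenings are decidable.

\section{Relation with previous work}

The undecidability proofs in~\cite{Hem96,HS11,KMO11,MOW12} force a grid and then encode a tiling problem. They do not address minimality. The sentence of~\cite{HS11}, for example, admits the reflexive directed triangle, which its reduction never uses. Adding $xRy\wedge yRz\wedge zRx\rightarrow yRx$ is therefore a proper strengthening that remains undecidable. Michaliszyn recently proved that no algorithm can tell the decidable universal frame conditions from the undecidable ones~\cite{Mic26}. To our knowledge, no minimal undecidable condition was known.

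The question has a counterpart in graph theory, where minimal hereditary classes of unbounded clique-width were found by Lozin~\cite{Loz11}. Some of these classes are finitely defined~\cite{ABLS21}, and some consist of columns joined by matchings or co-matchings~\cite{CFKLZ18}. They suggested the shape of our frames. Unbounded clique-width alone is not enough for us, though, since the structure has to be enforced and read by a single modal operator.

We use three ideas from the literature on modal logic. Hampson and Kurucz simulate counter machines in products of a linear order and a difference frame~\cite{HK15}, and we represent counters in the same way. Michaliszyn, Otop, and Witkowski impose an order on only some of the worlds~\cite{MOW12}. We remove equality by identifying worlds with the same edges. This is Michaliszyn's version~\cite[Lemma~9]{Mic26} of the abstraction in~\cite{HS11}. The main new points are a frame whose finite subframes are \emph{exactly} described by one universal sentence while still carrying the simulation, and an upper bound that covers all proper strengthenings.

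\section{Main Results}

\begin{theorem}\label{thm:main}
There are a frame $G$ and a universal sentence $\fmin$ over the basic frame language such that the following holds for every universal sentence $\hpsi$, with or without equality.
\begin{enumerate}
\item If $G\models\hpsi$, then \sat{\fmin\wedge\hpsi} is \CORE-complete.
\item If $G\not\models\hpsi$, then \sat{\fmin\wedge\hpsi} is in \PSPACE.
\end{enumerate}
Given $\hpsi$, it is decidable which case applies.
\end{theorem}

The sentence $\fmin$ axiomatizes the equality-free universal theory of $G$, and a second sentence $\feq$ axiomatizes its full universal theory. This gives minimality in both languages.

\begin{corollary}\label{cor:min}
\begin{enumerate}
\item \sat{\fmin} is \CORE-complete, and \sat{\fmin\wedge\hpsi} is in \PSPACE\ for every equality-free universal sentence $\hpsi$ that $\fmin$ does not imply.
\item There is a universal sentence $\feq$ such that \sat{\feq} is \CORE-complete, and \sat{\feq\wedge\hpsi} is in \PSPACE\ for every universal sentence $\hpsi$ that $\feq$ does not imply.
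\end{enumerate}
In both cases, some such $\hpsi$ gives a \PSPACE-complete problem.
\end{corollary}

Our second theorem shows that one cannot always reach a minimal condition by adding axioms. Both sentences that it provides use equality.

\begin{theorem}\label{thm:nomin}
There is a universal sentence $\fcub$ that has an undecidable strengthening and satisfies the following. For every undecidable strengthening $\hpsi$ of $\fcub$ there is a universal sentence $\hat\gamma$ such that \sat{\hpsi\wedge\hat\gamma} is \CORE-complete and is a proper subset of \sat{\hpsi}. In particular, no strengthening of $\fcub$ is minimal.
\end{theorem}

Minimality here refers to inclusion between finitely axiomatized universal classes of frames. We do not claim that our logics are maximal among undecidable logics under inclusion of logics. Also, our sentences use more than three variables, and we do not know whether three suffice for a minimal example.

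\section{Proof of the main result}

\subsection{The frame}

A \emph{timeline} is a linear order $T$ in which every $t$ has an immediate successor $t+1$ and an immediate predecessor $t-1$, and whose elements are divided into \emph{even} and \emph{odd} ones so that $t$ and $t+1$ always differ in parity.

\begin{definition}
For a timeline $T$ and a nonempty set $I$, the frame $G(T,I)$ has the worlds $T\times I$, and $(t,i)R(s,j)$ holds if and only if one of the following is true:
\begin{itemize}
\item[] \textup{(O)} $t$ and $s$ are even and $t\leq s$,
\item[] \textup{(C)} $t=s$ is odd and $i\neq j$,
\item[] \textup{(L)} $s=t\pm1$ and $i=j$.
\end{itemize}
Let $G:=G(\Z,\N)$. A \emph{placement} of a frame $F$ is a map $h$ from $F$ to some $G(T,I)$ such that $wRv$ if and only if $h(w)Rh(v)$.
\end{definition}

If $h(w)=(t,i)$, we say that $w$ lies in \emph{column} $t$, in \emph{row} $i$, and in the \emph{cell} $(t,i)$. A placement need not be injective, so a cell may contain no world, one world, or many. A world is reflexive exactly if its column is even. Only (O) produces edges whose reverse is missing.

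The proof has three ingredients.

\begin{enumerate}
\item One universal sentence describes exactly the finite subframes of $G$. This is the purpose of the order (O). Without it, a long cycle would look locally like a row, and such cycles would be superfluous frames.
\item The odd columns take no part in the order, so $\Box$ can still say ``in all other rows of this column.'' This lets us change a set of rows by exactly one element, and (L) copies the set to the next odd column. We obtain a counter machine.
\item If a finite subframe of $G$ is forbidden, only boundedly many long stretches of rows can pass through a column. We need only linearly many short ones as witnesses. What remains is a narrow strip, which temporal logic can describe.
\end{enumerate}

\subsection{Expressing the frame: Universal first-order aspects}

We use the following abbreviations:
\begin{align*}
x^\circ &:= xRx, &
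x\sim y &:= (x^\circ\leftrightarrow y^\circ)\wedge\big(x=y\vee(xRy\wedge yRx)\big),\\
x<y &:= x^\circ\wedge y^\circ\wedge\neg\, yRx, &
\link(x,y) &:= xRy\wedge\neg(x^\circ\leftrightarrow y^\circ),
\end{align*}
and $\adj(x,y):=\exists x'y'\,(x\sim x'\wedge\link(x',y')\wedge y'\sim y)$. In $G(T,I)$, the formula $x\sim y$ says that $x$ and $y$ are in the same column, $\link$ defines the edges (L), and $\adj(x,y)$ says that the columns of $x$ and $y$ are consecutive.

\begin{definition}
Let $\feq$ be the conjunction of
\begin{align*}
&x^\circ\wedge y^\circ\wedge z^\circ\rightarrow(xRy\vee yRx)\wedge(xRy\wedge yRz\rightarrow xRz),\tag{A1}\\
&xRy\wedge\neg(x^\circ\wedge y^\circ)\rightarrow yRx,\tag{A2}\\
&x\sim y\wedge y\sim z\rightarrow x\sim z,\tag{A3}\\
&\link(x,y)\wedge\link(x,y')\wedge y\sim y'\rightarrow y=y',\tag{A4}\\
&\adj(x,y_1)\wedge\adj(x,y_2)\wedge\adj(x,y_3)\rightarrow y_1\sim y_2\vee y_1\sim y_3\vee y_2\sim y_3,\tag{A5}\\
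&\adj(x,y)\wedge\adj(x,y')\rightarrow\neg(y<z\wedge z<y'),\tag{A6}\\
&\adj(x,y)\wedge\adj(x,y')\wedge\adj(x',y)\wedge\adj(x',y')\wedge y<y'\rightarrow x\sim x'.\tag{A7}
\end{align*}
\end{definition}

Since $\adj$ occurs only in premises, $\feq$ is universal. To remove equality, write $\feq$ as a conjunction of clauses, and eliminate each literal $x\neq y$ by substituting $x$ for $y$ in its clause. Equality now occurs only positively. Replace each $x=y$ with
\[x\approx y:=\forall z\,\big((xRz\leftrightarrow yRz)\wedge(zRx\leftrightarrow zRy)\big).\]
The prenex form of the result is a universal sentence over the basic frame language. This is $\fmin$.

\begin{lemma}\label{lem:axioms}
\begin{enumerate}
\item A frame satisfies $\feq$ if and only if it has an injective placement, if and only if all its finite subframes embed into $G$.
\item A frame satisfies $\fmin$ if and only if it has a placement.
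\item $\feq$ implies every universal sentence true in $G$, and $\fmin$ implies every equality-free universal sentence true in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Each $G(T,I)$ satisfies (A1)--(A7) by the reading of the abbreviations given above. Hence so does every frame with an injective placement.

Next we embed a finite $\feq$-frame into $G$. By (A3), $\sim$ is an equivalence relation. Each class consists only of reflexive or only of irreflexive worlds. By (A1), the reflexive classes can be listed as $P_1<\dots<P_m$. By (A2), $\link$ is symmetric, so $\adj$ defines an undirected graph on the classes. Its edges join reflexive to irreflexive classes, and its degrees are at most two by (A5). If an irreflexive class has two neighbors, then by (A6) they are $P_a$ and $P_{a+1}$ for some $a$. By (A7), each $a$ arises from at most one irreflexive class.

Therefore every component of this graph is a path, on which the reflexive classes, if any, appear in the order $P_a,P_{a+1},\dots,P_b$. We lay out these paths one after the other along $\Z$, leaving gaps. In this way the classes receive distinct integers such that the reflexive classes get even numbers in increasing order, the irreflexive classes get odd numbers, and two classes get consecutive numbers exactly if they are adjacent. These numbers are our columns.

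By (A4), a world in column $t$ is linked to at most one world in column $t+1$ and at most one in column $t-1$. It has no other links. Thus each component of $\link$ is a path with one world in each of some consecutive columns. Give each component its own row. The resulting map is injective. Two reflexive worlds are now related exactly as in (O). Two irreflexive worlds are related exactly if they are distinct and $\sim$-equivalent, which is (C). A reflexive and an irreflexive world are related exactly if they are linked, which is (L). So the map is an embedding.

Finally, assume that all finite subframes of $F$ embed into $G$. Take constants $t_w,i_w$ for the worlds $w$ of $F$. A set of first-order sentences expresses that $T$ is a timeline and that $w\mapsto(t_w,i_w)$ is an injective placement. Each finite subset is satisfiable with $T=\Z$ and $I=\N$, so the compactness theorem yields an injective placement of $F$.

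2. The relation $\approx$ is a congruence, and by construction $F\models\fmin$ if and only if $F/{\approx}\models\feq$. In that case, an injective placement of $F/{\approx}$ gives a placement of $F$. Conversely, worlds in the same cell of a placement are $\approx$-equivalent. So a set of representatives for $\approx$, which is a copy of $F/{\approx}$, is placed injectively.

3. A universal sentence that fails in a frame fails in a finite subframe. Hence the first claim follows from part 1. The second follows because $F$ and $F/{\approx}$ satisfy the same equality-free sentences.
\qed
\end{proof}

In particular, a universal sentence with $k$ variables is true in $G$ if and only if it is true in all $\feq$-frames with at most $k$ worlds. This proves the last claim of Theorem~\ref{thm:main}.

\subsection{Expressing the frame: Modal aspects}

A modal formula cannot refer to a placement directly, and a $\fmin$-frame may have empty cells as well as cells with many worlds. We now construct a formula that picks out a full array of cells nevertheless.

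We use variables $a,u,o_0,o_1,o_2$, where the \emph{phase} $j$ of $o_j$ is read modulo $3$. Let
\begin{align*}
o&:=o_0\vee o_1\vee o_2, & e&:=\neg u\wedge\Diamond\Box u\wedge\Box\neg a,\\
[o]\alpha&:=\Box(o\rightarrow\alpha), & [j]\alpha&:=\Box\big(e\rightarrow\Box(o_j\rightarrow\alpha)\big),
\end{align*}
and let $\langle o\rangle$ and $\langle j\rangle$ be the dual operators. The formulas $o$ and $e$ will mark worlds in odd and in even columns. We also fix finitely many \emph{column variables}, which include $o_0,o_1,o_2$, and finitely many \emph{cell variables}.

\begin{definition}
Let $\sigma$ be the conjunction of the following formulas, for all $j$:
\begin{itemize}
\item[] \textup{(S1)} $\Diamond o$, and exactly one of $o_0,o_1,o_2$ is true,
\item[] \textup{(S2)} $p\rightarrow[o]p$ for each column variable $p$,
\item[] \textup{(S3)} $o_j\rightarrow\langle j+1\rangle\top\wedge\langle j-1\rangle\top$,
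\item[] \textup{(S4)} $o_j\wedge p\rightarrow[j]p$ for each cell variable $p$.
\end{itemize}
For modal formulas $\theta$ and $\iota$, let
\[\Phi(\theta,\iota):=a\wedge\Box\neg o\wedge\Diamond\big(e\wedge\Diamond(o_0\wedge\iota)\big)\wedge\Box\Box\Box(o\rightarrow\sigma\wedge\theta).\]
\end{definition}

\begin{lemma}\label{lem:array}
Let $M,w_0\models\Phi(\theta,\iota)$, and fix a placement of the frame of $M$. Then there are a set $J$ of rows and odd columns $t_n$, $n\in\Z$, with the following properties, where $O(n,i)$ is the set of worlds in the cell $(t_n,i)$ that satisfy $o$.
\begin{enumerate}
\item $O(n,i)$ is nonempty if and only if $i\in J$. Its worlds satisfy $\theta$ and $o_n$. Some world in some $O(0,i)$ satisfies $\iota$.
\item At the worlds of $O(n,i)$, the value of a column variable depends only on $n$, and the value of a cell variable depends only on $n$ and $i$.
\item At a world of $O(n,i)$, the operator $[o]$ ranges exactly over $\bigcup_{i'\neq i}O(n,i')$, and $[n+1]$ ranges exactly over $O(n+1,i)$.
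\end{enumerate}
\end{lemma}

\begin{proof}
The world $w_0$ satisfies $a\wedge\Diamond\Box\neg a$, so it has an outgoing edge whose reverse is missing. Hence its column $r$ is even. Thus $w_0$ is reflexive and sees all worlds in even columns $\geq r$, and none of these satisfies $o$. Any $e$-world satisfies $\neg u\wedge\Diamond\Box u$, so it lies in an even column for the same reason. This column is greater than $r$, since an $e$-world does not see $w_0$.

Call a column \emph{good} if it contains an $o$-world that is a successor of an $e$-world. By the above, a good column $t$ is odd and greater than $r$. That $o$-world is reachable from $w_0$ in two steps, and so is every world of its cell. All other worlds of column $t$ are reachable in three steps. As $w_0$ is reflexive, all $o$-worlds of column $t$ satisfy $\sigma\wedge\theta$.

The columns $t\pm1$ contain no $o$-world. So at an $o$-world of column $t$, the operator $[o]$ ranges over the $o$-worlds in the other cells of that column. By (S1), at least two cells of the column contain $o$-worlds. The $o$-worlds of the column are therefore connected by symmetric edges, and by (S2) they agree on all column variables. In particular, each good column has a unique phase.

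Let $w$ be an $o$-world in a cell $(t,i)$, where $t$ is good and has phase $j$. A \emph{hop} is a path $wRvRw'$ with $v\models e$ and $w'\models o$. Here $v$ must lie in a cell $(t\pm1,i)$. Hence $w'$ lies in one of the cells $(t-2,i)$, $(t,i)$, $(t+2,i)$, and its column is good. If a hop reaches one $o$-world of a cell, then hops reach all of them.

By (S3), there are hops from $w$ to the phases $j+1$ and $j-1$. It follows that $t-2$ and $t+2$ are both good, that their phases are $j+1$ and $j-1$ in some order, and that hops from $w$ reach both cells $(t\pm2,i)$. Hops also reach the cell of $w$, since the edge $wRv$ is symmetric. Thus $[j]$ ranges at $w$ over the $o$-worlds of its own cell, and by (S4) these agree on the cell variables. The operator $[j+1]$ ranges over the $o$-worlds in row $i$ of that column $t\pm2$ which has phase $j+1$.

The third conjunct of $\Phi(\theta,\iota)$ gives a good column $t_0$ with a world satisfying $o_0\wedge\iota$. Choose $\varepsilon=\pm1$ such that $t_0+2\varepsilon$ has phase $1$, and let $t_n:=t_0+2\varepsilon n$. By induction in both directions, $t_n$ is good and has phase $n$. If row $i$ has an $o$-world in column $t_n$, then it has one in $t_{n+1}$ and in $t_{n-1}$. So the set $J$ of these rows does not depend on $n$.
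\qed
\end{proof}

For the converse we use \emph{standard models}. Let $T$ consist of three copies of $\Z$, one after the other, and let $J\subseteq\N$ have at least two elements. Take the subframe of $G(T,J)$ that consists of all worlds over the middle copy, one even world $w_0$ over the first copy, and one even world $w_\infty$ over the last. By Lemma~\ref{lem:axioms}, it satisfies every universal sentence true in $G$.

Let $a$ hold only at $w_0$, let $u$ hold only at $w_\infty$, and let $o_j$ hold exactly at the middle worlds $(2n+1,i)$ with $n\equiv j\pmod 3$. Then $e$ holds exactly at the even middle worlds, and part 3 of Lemma~\ref{lem:array} is true with $t_n=2n+1$. Assign the remaining variables in any way that keeps the column variables constant on each odd column. Then $\sigma$ holds at all $o$-worlds. Hence $w_0\models\Phi(\theta,\iota)$, provided that $\theta$ holds at all $o$-worlds and $\iota$ holds at some world of column $t_0$.

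\subsection{\CORE-hardness}

A \emph{counter machine} has an initial state $q_0$ and a finite set of instructions $(q,\mathit{op},q')$. The operation $\mathit{op}$ increments one of two counters, decrements it if it is positive, or tests that it is zero. It is \CORE-hard to decide whether such a machine has an infinite run from $(q_0,0,0)$~\cite{Min67}.

Given a machine, we take a column variable $\ell_\delta$ for each instruction $\delta$, and cell variables $c_1,c_2,c_1',c_2',\mu$. The value of counter $k$ before a step will be the number of rows with $c_k$, and its value after the step will be the number of rows with $c_k'$. Let $\mathit{from}(q)$ be the disjunction of the $\ell_\delta$ for which $\delta$ starts in $q$, and let
\[\mathit{keep}_k:=c_k\leftrightarrow c_k',\qquad \mathit{one}:=(\mu\vee\langle o\rangle\mu)\wedge(\mu\rightarrow[o]\neg\mu).\]
Let $\theta$ be the conjunction of the following, for all $j$, $k$, and $\delta=(q,\mathit{op},q')$:
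\begin{itemize}
\item[] (M1) $o_j\wedge\ell_\delta\rightarrow[j+1]\mathit{from}(q')$,
\item[] (M2) $o_j\rightarrow(c_k'\rightarrow[j+1]c_k)\wedge(\neg c_k'\rightarrow[j+1]\neg c_k)$,
\item[] (M3) $\ell_\delta\rightarrow\neg c_k\wedge\mathit{keep}_1\wedge\mathit{keep}_2$, if $\mathit{op}$ tests counter $k$,
\item[] (M4) $\ell_\delta\rightarrow\mathit{one}\wedge\mathit{keep}_{3-k}\wedge(\neg\mu\rightarrow\mathit{keep}_k)\wedge(\mu\rightarrow\neg c_k\wedge c_k')$, if $\mathit{op}$ increments counter $k$,
\item[] (M5) the same with $\mu\rightarrow c_k\wedge\neg c_k'$ as the last conjunct, if $\mathit{op}$ decrements counter $k$.
\end{itemize}
Finally, let $\iota:=\mathit{from}(q_0)\wedge\neg c_1\wedge\neg c_2\wedge[o](\neg c_1\wedge\neg c_2)$.

\begin{lemma}\label{lem:hard}
If $\hpsi$ is universal and $G\models\hpsi$, then \sat{\fmin\wedge\hpsi} is \CORE-hard.
\end{lemma}

\begin{proof}
We show that $\Phi(\theta,\iota)$ is satisfiable on a $(\fmin\wedge\hpsi)$-frame if and only if the machine has an infinite run from $(q_0,0,0)$.

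Given such a run $\delta_0,\delta_1,\dots$, take a standard model with $J=\N$. In column $t_n$ with $n\geq0$, make $\ell_{\delta_n}$ true and the other $\ell_\delta$ false. Make $c_k$ true in the rows below the value of counter $k$ before step $n$, and $c_k'$ true in the rows below its value after the step. Make $\mu$ true in the one row where these differ, if there is one. In the columns $t_n$ with $n<0$, make all these variables false. Then $\theta$ holds at all $o$-worlds and $\iota$ holds in column $t_0$, so $w_0\models\Phi(\theta,\iota)$.

Conversely, a $\fmin$-model of $\Phi(\theta,\iota)$ has a placement, and we apply Lemma~\ref{lem:array}. By $\iota$ and (M1), we can choose instructions $\delta_n$, $n\geq0$, such that $\ell_{\delta_n}$ holds at the $o$-worlds of $t_n$, $\delta_0$ starts in $q_0$, and $\delta_{n+1}$ starts where $\delta_n$ ends. Let $C_k(n)$ be the set of $i\in J$ for which $c_k$ holds on $O(n,i)$. By $\iota$, the sets $C_k(0)$ are empty. By (M2), $C_k(n+1)$ is the set of $i\in J$ for which $c_k'$ holds on $O(n,i)$.

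The formula $\mathit{one}$ says that $\mu$ holds on $O(n,i)$ for exactly one $i\in J$. So by (M3)--(M5), a test of counter $k$ occurs only if $C_k(n)$ is empty, an increment adds exactly one row to this set, and a decrement removes exactly one. Nothing else changes. Hence all $C_k(n)$ are finite, and their sizes are the counter values of the run $\delta_0,\delta_1,\dots$\,.
\qed
\end{proof}

\subsection{Forbidding one more subframe}

Now fix a universal sentence $\hpsi$ that is false in $G$. It is false in a finite subframe of $G$, so there is a constant $\kappa$ with the following property:
\begin{quote}
$(*)$ In a placement of a $\hpsi$-frame, there are no $\kappa$ rows and $\kappa$ consecutive columns such that all $\kappa^2$ cells that they form are nonempty.
\end{quote}
Indeed, for large $\kappa$, one world from each of these cells would give a frame containing a copy of the finite counterexample, whatever the parity of the first column.

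\begin{lemma}\label{lem:narrow}
Let $\chi$ be a modal formula with $n$ subformulas that is satisfiable on a $(\fmin\wedge\hpsi)$-frame. Then $\chi$ is satisfiable on a $\hpsi$-frame that has a placement with at most $b:=2(2\kappa-1)(2n+1)+4\kappa$ rows and at most $n+1$ worlds in each cell.
\end{lemma}

\begin{proof}
Let $M,w_0\models\chi$, and fix a placement. Join two nonempty cells if they lie in the same row and in consecutive columns, and call the connected components \emph{segments}. The columns met by a segment form a convex set.

\emph{Selecting worlds.} Mark the cell of $w_0$. For each column and each subformula $\alpha$, mark two cells of this column that contain an $\alpha$-world, or all such cells if there are fewer than two. Each column has at most $2n+1$ marked cells. Keep those segments that contain a marked cell. From each cell of a kept segment, keep one $\alpha$-world for each subformula $\alpha$ that is true somewhere in the cell. Keep $w_0$ as well. The resulting submodel $M'$ has at most $n+1$ worlds in each cell, and its frame satisfies $\hpsi$.

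We show by induction that subformulas have the same truth value in $M$ and $M'$ at all kept worlds. The only nontrivial step is to find a kept witness if $w$ is kept, $wRv$, and $M,v\models\alpha$. Since edges depend only on cells, it suffices to find a kept cell that is seen by $w$ and contains an $\alpha$-world. If the edge $wRv$ is of type (L), the cell of $v$ is in the segment of $w$, and so it is kept. If it is of type (O), any cell marked for $\alpha$ in the column of $v$ will do. If it is of type (C), then either two cells of this column are marked for $\alpha$, and one of them is not the cell of $w$, or the cell of $v$ is itself marked. Thus $M',w_0\models\chi$.

\emph{Counting segments.} Consider the kept segments that meet a column $t$. They lie in different rows. At most $(2\kappa-1)(2n+1)$ of them have a marked cell in one of the columns $t-\kappa+1,\dots,t+\kappa-1$. Each of the others has a marked cell further away. It therefore meets all of $t,\dots,t+\kappa-1$ or all of $t-\kappa+1,\dots,t$. By $(*)$, there are fewer than $\kappa$ segments of each of these two kinds. So at most $b/2$ kept segments meet $t$.

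\emph{Reusing rows.} With each kept segment associate the convex set of all $t$ such that the segment meets $t$ or $t-1$. Each column belongs to at most $b$ of these sets. A finite family of intervals with this property can be colored with $b$ colors so that intersecting intervals get different colors. By compactness, so can the whole family. Now move each kept segment to the row given by its color. Both before and after this move, two kept worlds in equal or consecutive columns are in the same row exactly if they are in the same segment. For other pairs of worlds, (O), (C), and (L) do not depend on rows. So we have a placement with $b$ rows, and no cells have been merged.
\qed
\end{proof}

We describe these narrow models in propositional temporal logic with the strict operators Until and Since. Satisfiability for this logic over the class of all linear orders is in \PSPACE~\cite{Rab12}. We need only the definable operators $\mathsf X$ (at the immediate successor, which exists), $\mathsf Y$ (the same for the predecessor), $\mathsf F$ (at some strictly later point), ``somewhere,'' and ``everywhere.''

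\begin{lemma}\label{lem:pspace}
If $\hpsi$ is universal and $G\not\models\hpsi$, then \sat{\fmin\wedge\hpsi} is in \PSPACE.
\end{lemma}

\begin{proof}
Let $\chi$, $n$, and $b$ be as in Lemma~\ref{lem:narrow}. A \emph{slot} is a pair $s\in\{1,\dots,b\}\times\{0,\dots,n\}$, and $\row(s)$ is its first component. We use temporal variables $\mathit{ev}$, $x_s$, and $y_{s,\alpha}$, for slots $s$ and subformulas $\alpha$. At a point $t$, they are meant to say that $t$ is even, that $(t,s)$ is a world, and that $(t,s)$ is a world satisfying $\alpha$. Let $\beta_\alpha:=\mathit{ev}\wedge\bigvee_{s}y_{s,\alpha}$. We require everywhere, for all slots and all subformulas of the indicated forms:
\begin{gather*}
\mathsf X\top\wedge\mathsf Y\top\wedge(\mathit{ev}\leftrightarrow\mathsf X\neg\mathit{ev}),\qquad y_{s,p}\rightarrow x_s,\\
y_{s,\neg\alpha}\leftrightarrow x_s\wedge\neg y_{s,\alpha},\qquad
y_{s,\alpha\wedge\alpha'}\leftrightarrow y_{s,\alpha}\wedge y_{s,\alpha'},\\
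\begin{aligned}
y_{s,\Diamond\alpha}\leftrightarrow x_s\wedge\Big(&\big(\mathit{ev}\wedge(\beta_\alpha\vee\mathsf F\beta_\alpha)\big)
\vee\big(\neg\mathit{ev}\wedge\textstyle\bigvee_{\row(s')\neq\row(s)}y_{s',\alpha}\big)\\
&\vee\textstyle\bigvee_{\row(s')=\row(s)}(\mathsf Xy_{s',\alpha}\vee\mathsf Yy_{s',\alpha})\Big).
\end{aligned}
\end{gather*}
We also require that $\bigvee_sy_{s,\chi}$ holds somewhere.

The first formula makes the linear order a timeline. The pairs $(t,s)$ with $x_s$ true at $t$ form a frame, whose edges are defined by the placement $(t,s)\mapsto(t,\row(s))$. This frame satisfies $\fmin$ by Lemma~\ref{lem:axioms}. The three disjuncts for $\Diamond\alpha$ are (O), (C), and (L). So by induction the $y_{s,\alpha}$ have their intended meaning, for the valuation given by the $y_{s,p}$. Conversely, every model of $\chi$ with a placement as in Lemma~\ref{lem:narrow} arises in this way.

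It remains to express $\hpsi=\forall z_1\dots\forall z_k\,\hpsi_0$. Consider a $k$-tuple of worlds, and let $t_1<\dots<t_d$ be the distinct columns occurring in it. The \emph{pattern} of the tuple records the slot of each entry and the index $g$ of its column $t_g$. It also records the parity of each $t_g$, and whether $t_{g+1}=t_g+1$. The pattern determines all edges and equalities between the entries, and hence the truth value of $\hpsi_0$. As $k$ is fixed, the number of patterns is polynomial in $n$.

A pattern occurs in the frame if and only if the formula
\[\pi_1\wedge\mathsf N_1\big(\pi_2\wedge\mathsf N_2(\dots\mathsf N_{d-1}\pi_d)\big)\]
holds somewhere. Here $\pi_g$ states the parity of $t_g$ and that $x_s$ holds for all slots $s$ used in $t_g$. The operator $\mathsf N_g$ is $\mathsf X$ if $t_{g+1}=t_g+1$, and $\mathsf{XF}$ otherwise. For each pattern that falsifies $\hpsi_0$, we require that this formula holds nowhere.

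The conjunction of all requirements can be computed in polynomial time. By Lemma~\ref{lem:narrow}, it is satisfiable over a linear order if and only if $\chi$ is satisfiable on a $(\fmin\wedge\hpsi)$-frame.
\qed
\end{proof}

Lemmas~\ref{lem:hard} and~\ref{lem:pspace} complete the proof of Theorem~\ref{thm:main}.

\begin{proof}[of Corollary~\ref{cor:min}]
By Lemma~\ref{lem:axioms}, $G$ satisfies $\feq$, and $\feq$ implies $\fmin$. Hence both sentences have \CORE-complete problems by Theorem~\ref{thm:main}. In both parts of the corollary, a sentence $\hpsi$ that is not implied is false in $G$, again by Lemma~\ref{lem:axioms}. We apply Theorem~\ref{thm:main} to $\hpsi$ for the first part, and to $\feq\wedge\hpsi$ for the second.

For \PSPACE-hardness, let $\hpsi$ forbid three irreflexive worlds that all see each other. This sentence is equality-free, false in $G$, and true in standard models with two rows. Take a deterministic polynomial-space machine that halts on all inputs and then repeats its last configuration. For a given input, encode its configurations with column variables $p_1,\dots,p_N$. Let $\nu_1,\dots,\nu_N$ be propositional formulas of polynomial size that give the bits of the next configuration, and let $\mathit{rej}$ describe the rejecting configurations. With one more column variable $\ell$, let $\theta$ be
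\[\ell\rightarrow\neg\mathit{rej}\wedge\bigwedge_{j}\Big(o_j\rightarrow[j+1]\ell\wedge\bigwedge_h\big((\nu_h\rightarrow[j+1]p_h)\wedge(\neg\nu_h\rightarrow[j+1]\neg p_h)\big)\Big),\]
and let $\iota$ state $\ell$ and the initial configuration. If $\Phi(\theta,\iota)$ has a $\fmin$-model, then by Lemma~\ref{lem:array} the columns $t_0,t_1,\dots$ spell out the computation, and it does not reject. If the machine accepts, we write its computation into a standard model with two rows, with $\ell$ true in $t_n$ exactly for $n\geq0$. The frame of this model satisfies $\feq\wedge\hpsi$.
\qed
\end{proof}

\section{Undecidable classes without a minimal subclass}

We now prove Theorem~\ref{thm:nomin}. The argument follows the method of boundary classes of graphs~\cite{Ale03,LR22}: We subdivide the edges of a lattice more and more.

Let $\fcub$ say that every world with a predecessor is reflexive, that irreflexive worlds see all reflexive worlds, and that the reflexive worlds, with their loops ignored, form an undirected triangle-free graph of maximum degree at most three. The first two conditions are the universal-world construction of~\cite{HS11}. For a graph $H$, let $H^+$ be the frame obtained by adding all loops and then one irreflexive root that sees all vertices. In a $\fcub$-frame, every irreflexive world generates a subframe of this form.

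A \emph{tripod} is a finite forest in which every component has at most three leaves. We use three known results.
\begin{itemize}
\item A class of finite graphs that is defined by finitely many forbidden induced subgraphs has bounded tree-width if it excludes a complete graph, a complete bipartite graph, a tripod, and the line graph of a tripod~\cite{LR22}.
\item A graph has tree-width at most $w$ if all its finite subgraphs do~\cite{Tho89}.
\item Satisfiability of monadic second-order sentences over the countable graphs of tree-width at most $w$ is decidable~\cite{Cou89}.
\end{itemize}

\begin{lemma}\label{lem:tripods}
If $\hpsi$ is an undecidable strengthening of $\fcub$, then $H^+\models\hpsi$ for every tripod $H$.
\end{lemma}

\begin{proof}
As $\hpsi$ is universal, the class of finite graphs $H$ with $H^+\models\hpsi$ is defined by finitely many forbidden induced subgraphs. It excludes $K_{1,4}$ and the triangle, which is both a complete graph and the line graph of a tripod. Assume that it also excludes a tripod. Then its tree-width is bounded by some $w$. We show that \sat{\hpsi} is decidable.

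At a reflexive world, the truth of a formula of modal depth $d$ depends only on the at most $4^d$ worlds reachable in $d$ steps. So satisfiability at a reflexive world is decidable. A formula that is satisfiable at an irreflexive world is satisfiable at the root of some $H^+\models\hpsi$ with $H$ countable, and such an $H$ has tree-width at most $w$. That $H^+$ satisfies $\hpsi$ and satisfies the formula at its root under some valuation can be written as a monadic second-order sentence about $H$. So this case is decidable as well.
\qed
\end{proof}

For $m\geq3$, let $H_m$ be the following subdivided hexagonal lattice. It has \emph{branch vertices} $A_{i,j}$ and $B_{i,j}$ for $i,j\in\Z$. Internally disjoint paths of lengths $m$, $m+1$, and $m+2$ join $B_{i,j}$ to $A_{i,j}$, $A_{i+1,j}$, and $A_{i,j+1}$, respectively.

Let $E_d(x,y)$ be an existential formula saying that, in the graph of reflexive worlds, $x$ and $y$ each have three distinct neighbors and are joined by a simple path of length $d$. Let
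\[\mathit{Right}(x,y):=\exists z\,(E_m(x,z)\wedge E_{m+1}(z,y)),\]
and define $\mathit{Up}$ in the same way with $m+2$ in place of $m+1$. Let $\hat\gamma_m$ be the universal sentence
\[\neg E_{m-1}(x,y)\wedge\big(\mathit{Right}(x,y)\wedge\mathit{Up}(y,z)\wedge\mathit{Up}(x,y')\wedge\mathit{Right}(y',z')\rightarrow z=z'\big).\]
In $H_m$, a simple path between branch vertices that is shorter than $2m$ is a single subdivided edge. So $E_{m-1}$ never holds. Moreover, $\mathit{Right}$ and $\mathit{Up}$ add $(1,0)$ and $(0,1)$ to the index of an $A$-vertex, and subtract them from the index of a $B$-vertex. Hence $H_m^+\models\fcub\wedge\hat\gamma_m$.

\begin{lemma}\label{lem:lattice}
Let $m\geq3$.
\begin{enumerate}
\item Some modal formula is satisfiable on $H_m^+$, but on no $(\fcub\wedge\hat\gamma_{m+1})$-frame.
\item If $\hpsi$ implies $\fcub\wedge\hat\gamma_m$ and $H_m^+\models\hpsi$, then \sat{\hpsi} is \CORE-hard.
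\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\Theta$ be the graph with two vertices $A,B$ joined by three internally disjoint paths of lengths $m$, $m+1$, and $m+2$. We use its vertices as propositional variables, called labels. Let $\mathit{cov}$ say that exactly one label is true, and that $\lambda\rightarrow\Diamond\lambda'$ for all adjacent labels $\lambda,\lambda'$. Let
\[\xi:=u\wedge\Box\neg u\wedge\Diamond A\wedge\Box\mathit{cov}.\]
Forgetting the indices $i,j$ maps $H_m$ onto $\Theta$, and this labeling satisfies $\xi$ at the root of $H_m^+$.

In any $\fcub$-model, a world satisfying $\xi$ is irreflexive, so all reflexive worlds satisfy $\mathit{cov}$. Hence every walk in $\Theta$ can be followed from any reflexive world that carries its first label. Following a simple path of $\Theta$ gives a simple path, and reflexive worlds labeled $A$ or $B$ have three distinct neighbors. So some pair satisfies $E_m$, and $\hat\gamma_{m+1}$ fails.

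2. We reduce from the \CORE-hard problem of whether a domino system tiles $\N^2$, or equivalently $\Z^2$~\cite{Ber66}. For a walk $\rho=\lambda_0\dots\lambda_d$ in $\Theta$, let
\[[\rho]\alpha:=\Box(\lambda_1\rightarrow\Box(\lambda_2\rightarrow\dots\Box(\lambda_d\rightarrow\alpha)\dots)).\]
Let $\rho_1$ and $\rho_2$ go from $A$ to $B$ along the path of length $m$, and return along the path of length $m+1$ and $m+2$, respectively. Take a variable for each tile. Let $\tau$ say that exactly one tile is true, that $[\rho_1]$ reaches only tiles that fit to its right, and that $[\rho_2]$ reaches only tiles that fit above it. A tiling of $\Z^2$, written on the vertices $A_{i,j}$, satisfies $\xi\wedge\Box(A\rightarrow\tau)$ on $H_m^+$.

Conversely, take a $\hpsi$-model of this formula. For each reflexive $A$-world $x$, choose worlds $f_1(x)$ and $f_2(x)$ reached from $x$ by following $\rho_1$ and $\rho_2$. They are reflexive $A$-worlds, and $\mathit{Right}(x,f_1(x))$ and $\mathit{Up}(x,f_2(x))$ hold. By $\hat\gamma_m$, the maps $f_1$ and $f_2$ commute. So for a fixed $x$, the tiles at the worlds $f_1^i(f_2^j(x))$ form a tiling of $\N^2$.
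\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:nomin}]
By Lemma~\ref{lem:lattice}, $\fcub\wedge\hat\gamma_3$ is undecidable. Now let $\hpsi$ be any undecidable strengthening of $\fcub$, written with $k\geq3$ variables. For $m\geq k$, any set of at most $k$ vertices of $H_m$ induces a tripod, since none of its components contains two branch vertices. So $H_m^+\models\hpsi$ by Lemma~\ref{lem:tripods}. Let $\hat\gamma:=\hat\gamma_{k+1}$. By part 2 of Lemma~\ref{lem:lattice} with $m=k+1$, the problem \sat{\hpsi\wedge\hat\gamma} is \CORE-complete. By part 1 with $m=k$, it is a proper subset of \sat{\hpsi}.
\qed
\end{proof}

\end{document}
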